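# Why random connections solve context-dependent tasks: a short proof for threshold neurons with Gaussian currents

Claude

*Autonomous unpublished manuscript*

Rigotti, Ben Dayan Rubin, Wang and Fusi (2010) found that randomly connected neurons supply the mixed selectivity needed for context-dependent tasks. We give a short proof in their model of threshold neurons with Gaussian input currents. A counting identity reduces the probability of mixed selectivity to probabilities for pairs of patterns, and one concavity inequality determines when dense coding maximizes it. When states and events have equal statistics, dense coding is optimal exactly for overlaps of at least −1/3, and the maximum at zero overlap is 1/3. A union bound then shows that, with Gaussian synapses, enough such neurons implement any finite scheme of stationary states and one-step transitions. This holds at every threshold, provided opposite input patterns are excluded at threshold zero. At fixed coding level and pattern separation, the expected number of neurons needed is at most linear in the size of the scheme.

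**Keywords:** mixed selectivity, randomly connected neurons, coding level, linear separability

## INTRODUCTION

The same event can call for opposite responses in different contexts. In a card sorting task, an error signal must switch a rule off if it was on, and on if it was off. A threshold neuron that adds a context signal to an event signal cannot do this, but it can if it also reads from cells tuned to conjunctions of the two. How often does random wiring produce such cells, and how many does a whole task require?

Rigotti et al. (2010) addressed both questions for randomly connected neurons (RCNs). Their paper has no numbered theorem. We take its main theorem to be its central calculation, which gives the probability that an RCN resolves a context dependence, the optimality of dense coding, and the maximum of 1/3 (their Eqs 16–22 and the accompanying text). We also prove their companion assertion that enough RCNs implement an arbitrary scheme.

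The original calculation integrates over the joint distribution of the currents evoked by four patterns. We show that two patterns at a time are enough. This gives the probability for all thresholds and overlaps, and proves the statements about its maximum that were originally supported by plots or numerical integration.

For arbitrary schemes, the closest result is the linear bound of Becchetti et al. (2026) at zero threshold. We replace their coupling argument by a union bound on single Gaussian variables, which also works at other thresholds.

## RESULTS

### THE CONTEXT DEPENDENCE PROBLEM

Two mental states and two external inputs form four patterns, lying at the corners of a rectangle. In the model of Rigotti et al., the currents they evoke in an RCN are

$$g_+\pm g_r\pm g_x, \tag{1}$$

where $g_+,g_r,g_x$ are independent centered Gaussians. We normalize their variances to $1-u-v$, $u$ and $v$, where

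$$u=\lambda\,\frac{1-o_r}{2},\qquad v=(1-\lambda)\,\frac{1-o_x}{2}.$$

Here $o_r,o_x\in[-1,1)$ are the overlaps between the two states and between the two external inputs, and $\lambda\in(0,1)$ is the share of the variance due to recurrent input (see Methods). By *equal statistics* we mean $\lambda=1/2$ and $o_r=o_x=o$.

The response $\eta$ is $+1$ if the current exceeds a threshold $\theta$, and $-1$ otherwise. The coding level is $f=\Pr(G>\theta)$, with $G$ standard normal. Dense coding means $f=1/2$, that is, $\theta=0$.

An RCN has *mixed selectivity* if it is active at an odd number of corners. Up to scale, the only affine relation among the corners is that the two diagonals have equal sums. An odd response violates this relation, so appending it makes the four patterns affinely independent, and every assignment of outputs becomes linearly separable. We write $p(\theta)$ for the probability of mixed selectivity.

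### MIXED SELECTIVITY COUNTS SIDES MINUS DIAGONALS

Call a side or diagonal *cut* if the RCN responds differently at its two ends. The currents on each diagonal sum to $2g_+$, so one diagonal cannot be wholly active while the other is wholly inactive. Three cases remain.

| Active corners | Sides cut | Diagonals cut |
|---|---|---|
| none or all | 0 | 0 |
| one or three | 2 | 1 |
| two adjacent | 2 | 2 |

Hence, for every realization of the synapses,

$$\mathbf 1\{\text{mixed selectivity}\}=\#\{\text{sides cut}\}-\#\{\text{diagonals cut}\}. \tag{2}$$

The value 1/3 can be read off from this identity. At $\theta=0$, an RCN cuts a pair of patterns with probability equal to the angle between them divided by $\pi$. For equal statistics and $o=0$, each side subtends 60° and each diagonal 90°. Therefore

$$p(0)=4\cdot\tfrac13-2\cdot\tfrac12=\tfrac13 .$$

### ONE INEQUALITY DECIDES WHETHER DENSE CODING IS OPTIMAL

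Define $\alpha,\beta,\gamma\in(0,\pi/2]$ by $\sin^2\alpha=u$, $\sin^2\beta=v$ and $\sin^2\gamma=u+v$. We read $\tan(\pi/2)$ as $\infty$, and put

$$D_\theta(a)=\frac2\pi\int_0^a \exp\left(-\frac{\theta^2}{2\cos^2\omega}\right)d\omega .$$

**Theorem 1.** *Let the currents be given by Eq. 1.*

**(a)** *For every threshold,*

$$p(\theta)=2\,[D_\theta(\alpha)+D_\theta(\beta)-D_\theta(\gamma)]. \tag{3}$$

*In particular, $p(0)=\frac4\pi(\alpha+\beta-\gamma)$.*

**(b)** *If $\tan\alpha+\tan\beta\ge\tan\gamma$, then $p$ decreases strictly with $|\theta|$, so dense coding is the unique optimum. Otherwise $\theta=0$ is a strict local minimum.*

**(c)** *For equal statistics, the following hold.*

1. *Dense coding is optimal if and only if $o\ge-1/3$. For $o<-1/3$ there are exactly two maxima, at opposite thresholds.*
2. *At dense coding,*
$$p(0)=\frac4\pi\arccos\frac{1+o}{2}-\frac2\pi\arccos o. \tag{4}$$
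*Thus $\max_\theta p=1/3$ at $o=0$. Expression 4 is largest at $o=-1/3$. It vanishes like $\sqrt{1-o}$ as $o\to1$ and like $\sqrt{1+o}$ as $o\to-1$.*
3. *The maximum of $p$ over all $o$ and $\theta$ is $1/2$. It is attained exactly at $o=-1$ with $f=1/4$ or $3/4$.*

The proof, given in the Appendix, takes the expectation of Eq. 2 and differentiates once.

### LINEARLY MANY RCNs SUFFICE FOR WELL-SEPARATED PATTERNS

A *scheme* is a list of $n\ge2$ distinct $\pm1$ input patterns, each consisting of a state and an external input, together with a required next state for each. A task with $m$ stationary states and $r$ transitions has $n=m+r$. The scheme is *implemented* if the weights onto the recurrent neurons can be chosen so that each listed input produces its required state in one step.

Let $\rho_{\mu\nu}$ be the correlation between the currents that patterns $\mu$ and $\nu$ evoke in an RCN. Put $f_*=\min(f,1-f)$, and define the *separation*

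$$t=\min_{\mu\ne\nu}t_{\mu\nu},\qquad 
t_{\mu\nu}=\begin{cases}\sqrt{\dfrac{1-|\rho_{\mu\nu}|}{1+|\rho_{\mu\nu}|}}&\text{if }\rho_{\mu\nu}>-1,\\[2mm] |1-2f|&\text{if }\rho_{\mu\nu}=-1.\end{cases}$$

Then $0<t\le1$, unless $\theta=0$ and two of the patterns are opposite.

**Theorem 2.** *Add independent RCNs one at a time, with the centered Gaussian synapses described in Methods and a common threshold $\theta$. If $\theta=0$, assume that no two input patterns are opposite. Let $M_*$ be the first number of RCNs whose response vectors span $\mathbb R^n$. These RCNs implement every scheme on the given input patterns. Moreover,*

$$\mathbb E\,M_*\le\frac{4n}{t f_*},\qquad\text{and}\qquad \Pr(M_*>M)\le e^{-Mtf_*/32}\ \text{ for }M\ge\frac{8n}{tf_*}.$$

For example, suppose that $\lambda=1/2$, distinct states are orthogonal, and distinct external inputs are orthogonal. Every $\rho_{\mu\nu}$ is then $0$ or $1/2$, so dense coding needs on average at most $8\sqrt3<14$ RCNs per condition.

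The exception at $\theta=0$ is necessary. At that threshold, every current to a recurrent neuron is an odd function of the input. Such a neuron cannot be active on both of $\pm x$ and inactive on both of $\pm y$.

For $\theta\ne0$, the scheme may list every binary input pattern. Basins of attraction of any shape can therefore be prescribed, at the cost of one condition for each pattern they contain.

## DISCUSSION

### EARLIER WORK ON A SINGLE CONTEXT DEPENDENCE

The model, the odd-response criterion and Eq. 1 are due to Rigotti et al. (2010). So are the values 1/3, −1/3 and 1/2 and the square-root decay. Theirs is the only previous derivation of these results that we know. Equation 2 removes the need for their integration over three Gaussian variables, and Theorem 1(b) also locates the dense optimum for unequal statistics.

Identities like Eq. 2 are classical in integral geometry (Crofton, 1868; Ambartzumian, 1982). The pair probability $D_\theta$ goes back to Sheppard (1899) for $\theta=0$ and is a multiple of the $T$ function of Owen (1956). Barak et al. (2013) use a related combination of distances, between RCN responses to patterns differing in one source and in both, as their discrimination factor. Our contribution is to use the exact count in Eq. 2 to derive and maximize $p$.

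One numerical remark in the original paper needs a small correction. It places the optimal coding level in $[0.3,0.7]$ for all overlaps, whereas the optimal levels at $o=-1$ are $1/4$ and $3/4$.

### EARLIER WORK ON MANY PATTERNS

Rigotti et al. proved that arbitrary schemes can be implemented in an ultra-sparse regime requiring exponentially many RCNs, and observed linear growth in simulations at other coding levels. Dirksen et al. (2022) obtained separation guarantees for two random ReLU layers with random biases.

Becchetti et al. (2026) proved linear growth at zero threshold. Theorem 2 follows the same outline as their proof: each new neuron is likely to leave the current span, because a linear relation cannot survive the flip of exactly one of its terms. They produce this flip by coupling two nearby weight vectors and estimating single and double crossings of hyperplanes.

We use one weight vector and need no estimate of double crossings. Our disjoint events are adapted from the "gradient regions" that Zou and Gu (2019) used to bound gradients. The resulting proof covers nonzero thresholds. At zero threshold, Becchetti et al. have a slightly better constant, and they also treat other activation functions.

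### WHAT REMAINS NUMERICAL?

Theorem 2 concerns one-step dynamics with binary neurons. Rigotti et al. also simulated continuous firing-rate networks, and reported linear growth when basins have a fixed relative radius. Those findings are not proved there or here. Our factor $1/f_*$ agrees with their simulations, but it is only an upper bound.

## METHODS: THE CURRENTS OF AN RCN

For a state $\xi\in\{\pm1\}^{N_r}$ and an external input $h\in\{\pm1\}^{N_x}$, the current is

$$K^r\!\cdot\xi/\sqrt{N_r}+K^x\!\cdot h/\sqrt{N_x}.$$

The synapses are independent centered Gaussians, with variance $\lambda$ in $K^r$ and $1-\lambda$ in $K^x$. Every current is thus standard normal. The overlaps are $o_r=\xi^1\!\cdot\xi^2/N_r$ and $o_x=h^0\!\cdot h^1/N_x$.

Split the current evoked by $[\xi^1,h^0]$ into three sums. Let $g_r$ run over the neurons where $\xi^1$ and $\xi^2$ differ, $g_x$ over those where $h^0$ and $h^1$ differ, and $g_+$ over the rest. These sums involve disjoint sets of synapses, which gives Eq. 1 with the stated variances.

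Theorem 1 extends to the other settings of the original paper as follows.

- **Non-Gaussian synapses.** Suppose the synapses are independent, centered, identically distributed within each population, and of finite variance. If $N_r,N_x\to\infty$ with converging overlaps, the central limit theorem gives Eq. 1. The probability $p$ converges because each limiting current has a density.
- **Nonzero means.** If the two states have equal numbers of active neurons, and likewise the two external inputs, a synaptic mean only shifts the threshold. If one instead averages over independent fair sign flips of the input neurons, the effective synapses are centered, with variance equal to their original second moment.
- **Activities 0 and 1.** The substitution $\xi=2\hat\xi-1$, and likewise for $h$, rewrites the same currents in these variables and changes no response.

## APPENDIX

Let $\varphi$ be the standard normal density, and put $\psi(y)=\Pr(|G|<y)$. On $[0,\infty)$, the function $\psi$ is increasing and strictly concave, with $\psi(0)=0$ and $\psi(\infty)=1$.

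### A SINGLE CONTEXT DEPENDENCE: PROOF OF THEOREM 1

Negating all currents shows that $p$ is even, so we take $\theta\ge0$.

#### The probability of mixed selectivity

Two jointly Gaussian standard currents with correlation $\cos2a$, where $0\le a\le\pi/2$, can be written as $R\cos(\omega\pm a)$. Here $\omega$ is uniform on $(-\pi,\pi)$, and $R$ is independent of it with $\Pr(R>y)=e^{-y^2/2}$. Both currents exceed $\theta$ exactly when $R\cos(|\omega|+a)>\theta$. This has probability

$$Q(a)=\frac1\pi\int_a^{\pi/2}e^{-\theta^2/(2\cos^2\omega)}\,d\omega .$$

The pair is therefore cut with probability $2[Q(0)-Q(a)]=D_\theta(a)$.

In Eq. 1, two sides have correlation $1-2u=\cos2\alpha$, two sides have correlation $\cos2\beta$, and both diagonals have correlation $\cos2\gamma$. Taking expectations in Eq. 2 proves (a).

#### The optimal threshold

For $\theta>0$, differentiating under the integral and substituting $y=\theta\tan\omega$ gives $\partial_\theta D_\theta(a)=-2\varphi(\theta)\,\psi(\theta\tan a)$. Hence

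$$p'(\theta)=-4\varphi(\theta)B(\theta),\qquad B(\theta)=\psi(\theta\tan\alpha)+\psi(\theta\tan\beta)-\psi(\theta\tan\gamma).$$

Strict concavity gives $\psi(y)+\psi(y')>\psi(y+y')$ for $y,y'>0$. So if $\tan\alpha+\tan\beta\ge\tan\gamma$, then $B(\theta)>0$ for all $\theta>0$.

Otherwise, as $\theta\downarrow0$, the ratio $B(\theta)/\theta$ tends to $\psi'(0)(\tan\alpha+\tan\beta-\tan\gamma)$, which is negative or $-\infty$. Then $p$ initially increases. This proves (b).

#### Equal statistics

Here $u=v=(1-o)/4$, so

$$\tan^2\alpha=\frac{1-o}{3+o},\qquad \tan^2\gamma=\frac{1-o}{1+o}.$$

**Item 1.** The inequality $2\tan\alpha\ge\tan\gamma$ becomes $o\ge-1/3$.

For $-1<o<-1/3$, the derivative $B'$ has the sign of
$$2\tan\alpha\;e^{\theta^2(\tan^2\gamma-\tan^2\alpha)/2}-\tan\gamma.$$
Thus $B$ first falls from $0$ and then rises to $1$. For $o=-1$, it rises from $-1$ to $1$. In both cases $B$ changes sign once, so $p$ has exactly one maximum on $\theta>0$.

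**Item 2.** Equation 4 is part (a) with $\cos2\alpha=(1+o)/2$ and $\cos2\gamma=o$. It vanishes at $o=\pm1$, and its derivative in $o$ is

$$\frac{2}{\pi\sqrt{1-o}}\left(\frac1{\sqrt{1+o}}-\frac2{\sqrt{3+o}}\right).$$

This passes from positive to negative at $o=-1/3$. Integrating from the endpoints gives $p(0)\sim\frac{4-2\sqrt2}{\pi}\sqrt{1-o}$ as $o\to1$, and $p(0)\sim\frac{2\sqrt2}{\pi}\sqrt{1+o}$ as $o\to-1$.

**Item 3.** By the table, mixed selectivity means that exactly one diagonal is cut. The diagonals carry the currents $g_+\pm(g_r+g_x)$ and $g_+\pm(g_r-g_x)$. Since $u=v$, the variables $g_r+g_x$ and $g_r-g_x$ are independent and identically distributed. Given $g_+$, the diagonals are therefore cut independently, each with probability

$$\kappa=1-\psi\big(|g_+-\theta|/\sqrt{2u}\big).$$

Thus $p=\mathbb E[2\kappa(1-\kappa)]\le1/2$. Equality requires $\kappa=1/2$ almost surely, which forces $g_+$ to have zero variance, that is, $o=-1$. In that case $\kappa=2f_*$, so equality holds exactly when $f_*=1/4$. ∎

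### ARBITRARY SCHEMES: PROOF OF THEOREM 2

#### One RCN is likely to break any given linear relation

Let $z_\mu$ be the current evoked by pattern $\mu$ minus $\theta$, and let $\eta_\mu=\operatorname{sign}z_\mu$. We show that every nonzero $c\in\mathbb R^n$ satisfies

$$\Pr(c\cdot\eta\ne0)\ge tf_*/4. \tag{5}$$

Discard the indices with $c_\mu=0$, and let $s$ be the number remaining. Choose $\varepsilon$ so that $\psi(\varepsilon)=t/(2s)$. Define

$$w_{\mu\nu}=\frac{z_\nu-\rho_{\mu\nu}z_\mu}{1+|\rho_{\mu\nu}|},\qquad A_\mu=\{|z_\mu|<\varepsilon,\ \ |w_{\mu\nu}|\ge\varepsilon\text{ for all }\nu\ne\mu\}.$$

The Gaussian vector $(w_{\mu\nu})_{\nu\ne\mu}$ is uncorrelated with $z_\mu$, and hence independent of it. We need three observations.

1. **The events $A_\mu$ are disjoint.** On $A_\mu$, every other $z_\nu=(1+|\rho_{\mu\nu}|)w_{\mu\nu}+\rho_{\mu\nu}z_\mu$ has the sign of $w_{\mu\nu}$ and absolute value at least $\varepsilon$.

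2. **For each $\mu$, the conditions on the $w_{\mu\nu}$ hold with probability at least $1/2$.** If $\rho_{\mu\nu}>-1$, then $w_{\mu\nu}$ has standard deviation $t_{\mu\nu}\ge t$. An interval of given length has the most Gaussian mass when centered at the mean, so concavity gives
$$\Pr(|w_{\mu\nu}|<\varepsilon)\le\psi(\varepsilon/t)\le\psi(\varepsilon)/t=1/(2s).$$
If $\rho_{\mu\nu}=-1$, then $|w_{\mu\nu}|=|\theta|\ge\varepsilon$, because $\psi(|\theta|)=|1-2f|\ge t$. Now apply the union bound.

3. **Each half of $(-\varepsilon,\varepsilon)$ contains $z_\mu$ with probability at least $f_*\psi(\varepsilon)$.** The smaller of the two probabilities is $\Pr(0<G-|\theta|<\varepsilon)$. The event $G>|\theta|$ has probability $f_*$. Given this event, the excess $G-|\theta|$ has density proportional to $e^{-|\theta|y}\varphi(y)$ on $y>0$. This is the density of $|G|$ reweighted by a nonincreasing function, so it gives $(0,\varepsilon)$ mass at least $\psi(\varepsilon)$.

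Fix $\mu$, and condition on values of the $w_{\mu\nu}$ that meet the requirements of $A_\mu$. As $z_\mu$ crosses zero within $(-\varepsilon,\varepsilon)$, only $\eta_\mu$ changes. So $c\cdot\eta$ is nonzero on at least one half of this interval. Summing over the $s$ disjoint events gives

$$\Pr(c\cdot\eta\ne0)\ge s\cdot\frac12\cdot f_*\,\frac{t}{2s}=\frac{tf_*}{4}.$$

#### Counting the RCNs

While the response vectors do not span $\mathbb R^n$, choose a nonzero $c$ orthogonal to them. By Eq. 5, the next RCN raises their rank with conditional probability at least $q=tf_*/4$.

Hence $M_*$ is stochastically at most the waiting time for $n$ successes in independent trials of probability $q$, which has mean $n/q$. The tail bound follows from Chernoff's inequality, $\Pr(\mathrm{Bin}(M,q)\le Mq/2)\le e^{-Mq/8}$.

Once the responses span $\mathbb R^n$, the weights from the RCNs can give a recurrent neuron any desired currents on the $n$ patterns. Set its other weights to zero, and choose currents one unit above or below its threshold as the scheme requires. ∎

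#### Binary synapses in the ultra-sparse limit

For completeness, we recall the argument of Rigotti et al. for this remaining case. An RCN with $N$ independent fair $\pm1$ synapses and unnormalized threshold $N-1$ is active only on the pattern equal to its weight vector. Among $M$ such RCNs, every pattern has its own detector with probability at least $1-2^N(1-2^{-N})^M$. A thresholded sum of detectors then realizes any Boolean function.
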